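# Full-Cost Pricing as Guarantee-Maximizing Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm knows only that demand slopes down and that some price in a given range earns a target profit. It observes sales without noise. For every discount factor, we find in closed form the deterministic strategy that sequentially maximizes guaranteed discounted profit. The strategy is unique up to ties and is not myopic. It prices at marginal cost plus the target spread over last period's sales, until profit clears an explicit threshold. The solution yields the sharp fraction of worst-case monopoly profit that deterministic strategies can guarantee on every state space with that price range. Under randomization, the same price adjustment from a random start is optimal to first order in the patient limit. A version of the strategy is also an equilibrium for quantity-setting rivals who know only that their goods are substitutes and that a vector of profits is attainable.

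## 1 Introduction

A firm that tries an unfamiliar price risks today's profit in order to learn. How much should it risk, which prices should it try, and when should it stop?

For a Bayesian firm with a rich prior, these questions are very hard (Aghion et al., 1991). Malladi (2025) makes progress by replacing expected profit with guaranteed profit. In the rich state spaces he solves, however, the prospect of learning adds nothing to the guarantee, and the optimal strategy is myopic. Where learning does matter, he solves one example with two demand curves.

We solve a nonparametric problem in which learning matters. The firm chooses markups in a bounded range and observes sales exactly. It knows that some markup earns at least a target $m$, such as its overhead plus a required return. It knows nothing else except that demand slopes down.

Among deterministic strategies, one is sequentially optimal, and it is unique up to ties. The firm starts at the lowest markup. After selling $q$ units and missing its target, it raises its markup to $m/q$. It stops once profit exceeds a threshold that depends on its patience and on the range of prices still unexplored. Prices rise and never pass a monopoly price. Profits can fall, because the firm accepts risks that a myopic firm would refuse.

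The gain from experimenting is large. Suppose markups can vary by a factor of ten and the discount factor is 0.95. The best constant price guarantees 10% of the target, and a myopic firm can be stuck at 32% forever. The optimal strategy guarantees 91%.

The solution combines two practices usually regarded as departures from optimization. One is *full-cost pricing* (Hall and Hitch, 1939), in which overhead enters the price and weak sales lead to higher prices. The other is *satisficing* (Simon, 1955). Here the full-cost price is the lowest price that might still meet the target, and the aspiration level is the guaranteed value of further search.

The solution has three further consequences.

- **Other state spaces.** Every state space has a worst-case monopoly profit, which can serve as a target. We obtain the exact fraction of it that deterministic strategies can always guarantee on a given price range.
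- **Bayesian firms.** As the discount factor tends to one, we find the exact cost of reaching the target under the least favorable prior. Full-cost pricing from a random start attains it.
- **Competition.** Suppose quantity-setting rivals know only that their goods are substitutes and that their cartel profits are attainable. There is then an equilibrium in which no output ever exceeds its cartel level.

We do not treat noisy sales. For random strategies at a fixed discount factor, and for firms that know elasticity bounds, we give bounds but no exact solution.

**Outline.** Section 2 sets up the problem and Section 3 solves it. Section 4 treats other state spaces, randomization and competition. Section 5 discusses earlier work. Proofs are in Appendix A.

## 2 Model

Marginal cost is constant and normalized to zero, so prices are markups. The firm chooses prices in $[\underline p,\overline p]$, where $0<\underline p<\overline p$. Write $H=\overline p/\underline p$.

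A *demand curve* is any nonincreasing function $d:[\underline p,\overline p]\to\mathbb R_+$. The true curve $D$ is fixed. In period $t=1,2,\dots$ the firm sets $p_t$, observes $q_t=D(p_t)$ and earns $p_tq_t$.

**Assumption 1.** *Let $m>0$. The state space $\Omega$ consists of all demand curves $d$ such that $\theta d(\theta)\ge m$ for some $\theta\in[\underline p,\overline p]$.*

Any such $\theta$ is a *target price* of $d$.

A strategy $\sigma$ maps histories of prices and quantities to prices. Strategies are deterministic except in Section 4.3. With discount factor $\delta\in(0,1)$, the payoff after a history $h$ of length $t$ is

$$\Pi(\sigma,d,h)=(1-\delta)\sum_{j\ge1}\delta^{j-1}p_{t+j}\,d(p_{t+j}).$$

Let $\Omega_h$ be the set of curves in $\Omega$ that agree with $h$. The *guarantee* of $\sigma$ at $h$ is $\inf_{d\in\Omega_h}\Pi(\sigma,d,h)$. A history is *reachable* if $\sigma$ generates it under some $d\in\Omega$. As in Malladi (2025), $\sigma$ is *sequentially optimal* if no strategy has a higher guarantee at any reachable history, including the empty one.

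### 2.1 Discussion

A firm may know that a business can be profitable without knowing how to price it. For instance, it may have seen the earnings of a comparable firm. Section 4.1 shows that Assumption 1 is also the hardest case of the general problem.

If the firm knows that monopoly profit is exactly $m$, maximizing the guarantee is the same as minimizing worst-case regret. Theorem 1 holds on that smaller state space too, because the curves built in its proof then have monopoly profit exactly $m$.

## 3 Optimal experimentation

### 3.1 The sequentially optimal strategy

For $\rho>1$, let $k$ be the least integer with $\delta^{k(k+1)/2}\le1/\rho$ and $k\ge 1$. Define the *index*

$$g(\rho)=\delta^k+k(1-\delta)\,\delta^{(k-1)/2}\rho^{-1/k},\qquad g(1)=1.$$

The index falls with $\rho$, rises with $\delta$, and is at least $\rho^{-(1-\delta)}$.

After observing $(p_t,q_t)$, the *full-cost price* is

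$$z_t=\min\{\overline p,\ \max\{p_t,\ m/q_t\}\},$$

where $m/0=\infty$. The firm is *satisfied* if

$$p_tq_t\ \ge\ m\,g(\overline p/z_t).\tag{1}$$

The *full-cost strategy* $\sigma_{fc}$ starts at $\underline p$. It repeats $p_t$ if the firm is satisfied, and charges $z_t$ otherwise. It uses only the last observation.

**Theorem 1.** *Under Assumption 1, for every $\delta\in(0,1)$ and among deterministic strategies:*

1. *$\sigma_{fc}$ is sequentially optimal. Its guarantee is $m\,g(H)$ at the empty history, and $\max\{p_tq_t,\ m\,g(\overline p/z_t)\}$ at any other reachable history.*
2. *Under every $d\in\Omega$, every sequentially optimal strategy follows the same path as $\sigma_{fc}$ until (1) first holds with equality.*

### 3.2 Price and profit path

**Proposition 1.** *Under $\sigma_{fc}$ and any $D\in\Omega$, prices are nondecreasing and never exceed any target price of $D$. In particular, they never exceed any monopoly price.*

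Profits need not rise. Let $\gamma(H)$ be the unique solution in $[1/H,1]$ of

$$\gamma=g(H\gamma).$$

The lower bound on $g$ gives $\gamma(H)\ge H^{-(1-\delta)/(2-\delta)}>H^{-1/2}$.

Suppose the first profit is $ym$, with $H^{-1/2}<y<\gamma(H)$. Then $z_1=\underline p/y$. Any price above $z_1$ might sell nothing. Any price in $(\underline p,z_1]$ might sell only $m/\overline p$, earning at most $m/(yH)<ym$. A myopic firm, which also starts at $\underline p$, therefore never moves. The optimal firm moves to $z_1$ and accepts that its profit may fall.

### 3.3 Long-run price and profit

**Proposition 2.** *Under $\sigma_{fc}$ and any $D\in\Omega$, flow profit converges to a limit of at least $\gamma(H)\,m$, and this bound is tight. For each fixed $D$, the limiting price and profit are both nondecreasing in $\delta$.*

So the firm errs toward low prices, and its worst long-run shortfall from the target vanishes as it becomes patient.

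### 3.4 Explanations and remarks

**Why losses are bounded.** If the firm sells $q$ at price $p$, no price in $[p,m/q)$ can meet the target. The logarithmic length of this interval is $\ell=\ln(m/pq)$, and the period's profit is $me^{-\ell}$. A larger loss therefore rules out more prices. Under full-cost pricing the excluded intervals are adjacent, so their lengths sum to at most $\ln H$. The index is the payoff from the worst way of spending this budget over time.

**Why nothing does better.** Bisection seems faster, but weak sales at a middle price do not reveal on which side the target price lies. Discounting makes the worst sequence of losses a decreasing one. Nature can impose a decreasing sequence at *any* sequence of trial prices, while keeping demand monotone and leaving room for a target price.

**Why the order is unique.** A firm that skips ahead leaves an excluded interval above untested prices. When it returns to those prices, nature can extend a loss across that interval without revealing anything new.

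## 4 Generalizing the environment

### 4.1 Arbitrary state spaces

Let $\Omega'$ be any nonempty set of demand curves on $[\underline p,\overline p]$, each of which has a monopoly price. Let $V(\Omega')$ be the supremum of the guarantees of deterministic strategies at the empty history. Let

$$m(\Omega')=\inf_{d\in\Omega'}\max_p\,p\,d(p).$$

**Theorem 2.** *For every such $\Omega'$ and every $\delta\in(0,1)$,*

$$g(H)\,m(\Omega')\ \le\ V(\Omega')\ \le\ m(\Omega'),$$

*and the constant $g(H)$ cannot be improved.*

The downward-closed state spaces of Malladi (2025) attain the upper bound. Theorem 2 identifies the other extreme. Whatever the firm knows, it can compress that knowledge into the single number $m(\Omega')$ and keep at least a fraction $g(H)$ of its best guarantee.

### 4.2 Elasticity bounds

The worst cases in Theorem 1 have jumps. The same index bounds the guarantee when jumps are excluded, and the firm can then do without a target.

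Suppose demand is positive and all difference quotients of $-\ln d$ with respect to $\ln p$ lie in $[1-\alpha,1+\beta]$. Here $0<\alpha\le1$ and $\beta>0$ are known.

**Proposition 3.** *Under these elasticity bounds, and with deterministic strategies:*

1. *If the firm also knows that $m$ is attainable, its best guarantee lies between $m\,g(H^{\min\{\alpha,\beta\}})$ and $m\,g(H^{\alpha\beta/(\alpha+\beta)})$.*
2. *If it knows no target, the best fraction of the true monopoly profit that it can guarantee lies between $g(H^{\alpha+\beta})$ and $g(H^{\alpha\beta/(\alpha+\beta)})$.*

### 4.3 Random strategies and Bayesian firms

Return to Assumption 1. Now let the firm randomize and evaluate its expected payoff against each fixed curve. Write $L=\ln H$.

Strategy $\sigma_{r}$ starts at $\underline p\,e^{X}$, where $X$ has an atom of size $1/(1+L)$ at zero and density $1/(1+L)$ on $(0,L]$. It repeats any price that meets the target. Otherwise it charges $m/q_t$, or returns to $\underline p$ if $m/q_t>\overline p$.

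**Theorem 3.** *Under Assumption 1, let*

$$c=\frac{L(L+2)}{2(L+1)}.$$

1. *For every $\delta$ and every $D\in\Omega$, the expected payoff of $\sigma_r$ is at least $m[1-(1-\delta)c]$.*
2. *For every $\varepsilon>0$ there is a finitely supported prior on $\Omega$ with the following property. For all $\delta$ close to one, no strategy has expected payoff above $m[1-(1-\delta)(c-\varepsilon)]$.*

In the patient limit, finding a target price therefore costs exactly $c$ periods of target profit in the worst case. This holds both for a randomizing firm facing its worst curve and for a Bayesian firm facing its worst prior. Without randomization the cost is $L$, by Lemma 1. Randomization saves less than half of that cost, and only the starting price needs to be random.

### 4.4 Competing firms

There are $n$ firms. Firm $i$ chooses $a_i\in[\underline a_i,\overline a_i]$ and earns $a_iy_i$, where $y_i=d_i(a)\ge0$ and $0<\underline a_i<\overline a_i$. All actions and outcomes are public. Write $H_i=\overline a_i/\underline a_i$.

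**Assumption 2.** *Let $m_1,\dots,m_n>0$. The state space consists of all systems $(d_1,\dots,d_n)$ such that each $d_i$ is nonincreasing in every argument and some profile $a^*$ gives every firm $i$ at least $m_i$.*

This covers quantity competition with substitutes, where $y_i$ is a price. It also covers price competition with complements, where $y_i$ is a quantity.

In the *full-cost profile*, each firm starts at $\underline a_i$. Each period it computes $z_i$ and checks (1), using its own action, outcome, range and target. If all firms are satisfied, all repeat their actions. Otherwise each moves to its $z_i$.

Call a profile an *equilibrium* if, at every reachable history, no firm can raise its guarantee by a deterministic deviation.

**Theorem 4.** *Under Assumption 2, for every $\delta\in(0,1)$:*

1. *The full-cost profile is an equilibrium and guarantees firm $i$ a payoff of $m_ig(H_i)$.*
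2. *Actions never exceed any profile $a^*$ that meets the targets. Each firm's flow profit has limit inferior at least $\gamma(H_i)m_i$.*
3. *No deterministic profile guarantees a total payoff above $\sum_i m_ig(H_i)$.*

Suppose the targets are the cartel profits in a Cournot market. Then outputs stay at or below their cartel levels at every discount factor, and patient firms earn nearly their cartel profits. The firms need not know which outputs achieve those profits. The proof uses no punishments: fear of a fall in its own price deters each firm from expanding faster.

The sign restriction matters. Consider price competition with substitutes on a common price range. Let the lowest-priced firm sell $m_i/p_i$ and the others nothing. Break ties by index, except that all firms tied at a lowest price of $\theta$ sell. The targets are attainable, but every deterministic profile misses some $\theta$ forever. Its total guarantee is then at most $\max_i m_i$.

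## 5 Related literature

The objective and the notion of sequential optimality come from Malladi (2025). Handel and Misra (2015) study robust experimentation over two periods. Alpern and Snower (1988) and Kleinberg and Leighton (2003) study worst-case search for a single unknown valuation. To our knowledge, Theorem 1 is the first closed-form solution of an infinite-horizon price experimentation problem with a nonparametric state space and a non-myopic optimum.

The closest model is Banchio and Malladi (2024), from whom we take the idea of knowing what can be found but not where. Their searcher pays a given cost to sample a Lipschitz landscape. She searches in one direction and stops at a threshold. Here the cost of an experiment is lost profit, which nature controls, and demand need not be continuous. Bubeck, Perchet and Rigollet (2013) show how knowledge of the optimal value helps bound regret in stochastic bandits.

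Hanson (1992) and Gramlich and Ray (2016) study the dynamics of full-cost pricing. The latter show that it can lead a firm that knows its equilibrium income to the optimal price. Our contribution is that the rule is exactly optimal as a way to experiment, together with its stopping rule and value. Al-Najjar, Baliga and Besanko (2008) give a different explanation for the practice, based on strategic effects. Dixon (2000) obtains collusion from assumed aspiration rules. Light and Wang (2026) and Wu and Zeevi (2026) study competition between given learning procedures. In Theorem 4 the rule is itself a best response.

Several tools are borrowed. Stepping past an excluded interval is the covering method of Evtushenko (1971). The strategy in part 2 of Proposition 3 is the algorithm of Piyavskii (1972) and Shubert (1972). Lemma 4 is a one-armed bandit argument (Gittins, 1979). The lottery in Theorem 3 is familiar from static robust pricing (Bergemann and Schlag, 2008; Eren and Maglaras, 2010). Priors proportional to search costs are standard in search games (Lidbetter, 2013).

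## A Proofs

Rescale quantities so that $m=1$. In Theorem 4, rescale each $d_i$ so that $m_i=1$.

**Lemma 1.** *For $\rho\ge1$,*

$$g(\rho)=\min\Big\{(1-\delta)\sum_{j\ge1}\delta^{j-1}e^{-\ell_j}\ :\ \ell_j\ge0,\ \sum_j\ell_j\le\ln\rho\Big\}.\tag{2}$$

*The minimum is attained by a sequence with $\ell_1>\dots>\ell_k>0=\ell_{k+1}=\cdots$ and $\sum_j\ell_j=\ln\rho$, which we call the plan for $\rho$. The index is continuous and strictly decreasing in $\rho$, and nondecreasing in $\delta$. Moreover, $g(\rho)\ge\rho^{-(1-\delta)}$, and $(1-g(\rho))/(1-\delta)\to\ln\rho$ as $\delta\to1$.*

*Proof.* For $\rho=1$ take $k=0$. Otherwise set

$$\ell_j=\frac{\ln\rho}{k}+\Big(\frac{k+1}{2}-j\Big)\ln\frac1\delta\qquad(j\le k).$$

These terms sum to $\ln\rho$, and $\ell_k>0$ because $k$ is least. For $j\le k$ we have $\delta^{j-1}e^{-\ell_j}=\lambda$, where $\lambda=\delta^{(k-1)/2}\rho^{-1/k}$. For $j>k$ we have $\delta^{j-1}\le\delta^k\le\lambda$. These are the first-order conditions of the convex problem (2), so its value is $(1-\delta)k\lambda+\delta^k=g(\rho)$.

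A larger budget strictly lowers the minimum, by no more than the increase in the budget. This gives monotonicity and continuity in $\rho$. The plan's profits $e^{-\ell_j}$ are nondecreasing in $j$, so evaluating them at a smaller discount factor gives a weakly smaller payoff. Hence $g$ is nondecreasing in $\delta$.

Jensen's inequality gives $g(\rho)\ge\rho^{-(1-\delta)}\ge1-(1-\delta)\ln\rho$. Dividing the budget into $N$ equal parts gives

$$\liminf_{\delta\to1}\frac{1-g(\rho)}{1-\delta}\ge N(1-\rho^{-1/N}).$$

The right side tends to $\ln\rho$ as $N\to\infty$. ∎

**Lemma 2.** *Let $T\le\infty$ and $0<w_1\le w_2\le\dots\le\overline p$. Suppose profit is at least $w_t/w_{t+1}$ in each period $t\le T$, and at least $g(\overline p/w_{T+1})$ in each later period. Then the payoff is at least $g(\overline p/w_1)$.*

*Proof.* Take $\ell_t=\ln(w_{t+1}/w_t)$ for $t\le T$. If $T$ is finite, append the plan for $\overline p/w_{T+1}$. The resulting sequence is feasible in (2) for $\rho=\overline p/w_1$, and its value is at most the payoff. ∎

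The next lemma constructs nature's replies. Fix $z\in[\underline p,\overline p]$, and let $(\ell_j)$ be the plan for $\overline p/z$. Consider prices $s_1,\dots,s_j$ with endpoints $r_1,\dots,r_j$, where $0\le j\le k$. Call the list *admissible* if:

- (A1) $r_i\ge s_ie^{\ell_i}$ for all $i$;
- (A2) $r_{i'}\le r_i$ whenever $i<i'$ and $s_{i'}\le s_i$;
- (A3) the intervals $[s_i,r_i)$ do not cover $[z,\overline p]$.

Define

$$f_j(p)=1\Big/\max\big(\{p,z\}\cup\{r_i: i\le j,\ s_i\le p\}\big).$$

**Lemma 3.** *For any prices $s_i$, the standard endpoints $r_i=s_ie^{\ell_i}$ are admissible. For any admissible list:*

- *(a) $f_j$ is nonincreasing, $f_j\le1/z$, $pf_j(p)\le1$ for all $p$, and $s_if_j(s_i)\le s_i/r_i\le e^{-\ell_i}$ for $i\le j$;*
- *(b) $f_j(s_i)=f_i(s_i)$ for $i\le j$;*
- *(c) $\theta f_j(\theta)=1$ for some $\theta\in[z,\overline p]$.*

*Proof.* Standard endpoints satisfy (A1), and they satisfy (A2) because the plan decreases. Their intervals have total logarithmic length at most $\ln(\overline p/z)$. A cover of $[z,\overline p]$ by such half-open intervals would extend beyond $\overline p$ and so have greater length. This gives (A3).

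Part (a) follows from the definition and (A1). By (A2), a later endpoint never raises the maximum at an earlier price, which gives (b). For (c), take an uncovered $\theta\in[z,\overline p]$. Then $s_i\le\theta$ implies $r_i\le\theta$, so the maximum at $\theta$ equals $\theta$. ∎

**Lemma 4.** *Let $(\ell_j)$ be the plan for $\rho$, and let $b\ge0$. Suppose some periods are designated tests, the $j$th test earns at most $e^{-\ell_j}$, and every other period earns at most $b$. Then the payoff is at most $\max\{b,g(\rho)\}$. Moreover:*

- *If $b<g(\rho)$, equality requires that every period be a test and that the $j$th earn exactly $e^{-\ell_j}$.*
- *If $b>g(\rho)$, equality requires that the first period be a non-test earning $b$.*

*Proof.* Let $G_j=(1-\delta)\sum_{i\ge j}\delta^{i-j}e^{-\ell_i}$ and $v_j=\max\{b,G_j\}$. Then $G_1=g(\rho)$ and $e^{-\ell_j}\le G_j\le G_{j+1}$. We have

$$(1-\delta)b+\delta v_j\le v_j,$$

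$$(1-\delta)e^{-\ell_j}+\delta v_{j+1}=\max\{G_j,\ (1-\delta)e^{-\ell_j}+\delta b\}\le v_j.$$

Apply the first inequality at non-tests and the second at tests. The discounted sum telescopes, so the payoff is at most $v_1$. Equality requires equality in every period.

If $b<g(\rho)$, the first inequality is always strict. If $b>g(\rho)$, the second is strict for $j=1$. ∎

**Proof of Proposition 1.** Let $\theta$ be a target price. If $p_t\le\theta$, then $q_t\ge D(\theta)\ge1/\theta$, so $\max\{p_t,1/q_t\}\le\theta$. Induction from $p_1=\underline p$ gives $p_t\le z_t\le\theta$ for all $t$. ∎

In particular, the cap in the definition of $z_t$ is redundant on path. Hence $q_t\ge1/z_t$, with equality whenever the target is missed.

**Proof of Theorem 1.** Fix a history $h$ reachable under $\sigma_{fc}$.

- If $h$ is empty, put $z=\underline p$ and $b=0$, and call every price a *test*.
- Otherwise put $z=z_t$, let $b$ be the best past profit, and call a price a *test* if it exceeds $p_t$.

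Write $G=g(\overline p/z)$. At each past price $p_s<p_t$ the firm was unsatisfied, so

$$p_sq_s<g(\overline p/z_s)\le G.\tag{3}$$

Thus $\max\{b,G\}$ is the value claimed in the theorem.

*Step 1: $\sigma_{fc}$ guarantees this value.* If the firm is satisfied at $h$, it earns $p_tq_t\ge G$ forever. Otherwise it next charges $z$. Each period $u$, up to and including the one in which it becomes satisfied, earns at least $p_u/z_u$. Later periods earn at least the threshold in (1). By Lemma 2, the payoff is at least $G$.

*Step 2: no strategy guarantees more.* Run any strategy from $h$ against the following replies.

- Answer a non-test $p$ with the quantity recorded in $h$ at the lowest past price weakly above $p$.
- Answer the $j$th test $s_j$, for $j\le k$, with $f_j(s_j)$, using standard endpoints.
- Answer later tests with $f_k$.

Let $J$ be the number of tests ever made, capped at $k$. Define $d$ by the first rule at non-tests and by $f_J$ at tests.

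The curve $d$ is nonincreasing, because $f_J\le1/z\le q_t$ when $h$ is nonempty. It agrees with $h$, and by Lemma 3(b) it generates all the replies. It also has a target price. Indeed, the point $\theta$ of Lemma 3(c) is either a test, or equals $z=p_t$, in which case the target was met at $p_t$. So $d\in\Omega_h$.

Non-tests earn at most $b$, and the $j$th test earns at most $e^{-\ell_j}$. Lemma 4 bounds the payoff by $\max\{b,G\}$, which proves part 1. The same argument applies to any endpoints that keep the list admissible.

*Step 3: uniqueness.* Let $\sigma$ attain the optimal guarantee at $h$.

Suppose $p_tq_t>G$. By Lemma 4, the first price of $\sigma$ is a non-test earning $b=p_tq_t$. By (3), the only such price is $p_t$.

Suppose instead that $p_tq_t<G$ or that $h$ is empty. Then $b<G$. By Lemma 4, against the replies above, $\sigma$ tests in every period and earns exactly $e^{-\ell_j}$ at its $j$th test. We show that $s_1=z$.

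If $k=0$, then $z=\overline p$, and only $\overline p$ earns $1$. So let $k\ge1$ and consider the intervals $I_j=[s_j,s_je^{\ell_j})$ for $j\le k$.

First suppose they fail to cover $[z,\overline p)$. The uncovered set then has positive length. Raise $r_k$ slightly. Condition (A3) still holds, and (A2) holds because the plan decreases strictly. The first $k$ prices are unchanged, and the $k$th now earns less than $e^{-\ell_k}$. By Lemma 4 the payoff is below $G$, a contradiction.

So the intervals cover $[z,\overline p)$. Comparing lengths shows that they tile it. If $s_1\ne z$, their left-to-right order is not $1,\dots,k$. Hence some $I_j$ lies immediately to the left of some $I_i$ with $i<j$.

At test $j$, use the endpoint $r_j=r_i$. Use standard endpoints for whatever tests follow. This list is admissible:

- Condition (A1) is clear.
- By the tiling, every earlier test above $s_j$ has an endpoint of at least $r_i$. Every later test weakly below $s_j$ has an endpoint below $s_je^{\ell_j}$. So (A2) holds.
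- The extension of $I_j$ lies within $I_i$, so the union still has logarithmic length at most $\ln(\overline p/z)$. So (A3) holds.

Test $j$ now earns less than $e^{-\ell_j}$, again a contradiction. Thus $s_1=z$. Induction along the path proves part 2. ∎

**Proof of Proposition 2.** The function $y-g(Hy)$ is continuous and strictly increasing. It is negative at $1/H$ and positive at $1$, so $\gamma(H)$ is well defined.

If the firm never stops, its profit $p_t/p_{t+1}$ tends to $1$, because prices converge. Suppose it stops with profit $y<1$. Then $\overline p/z_t=\overline p\,y/p_t\le Hy$, so (1) gives $y\ge g(Hy)$. Hence $y\ge\gamma(H)$. For $D(p)=1/\max\{p,\underline p/\gamma(H)\}$, the firm stops at once with profit $\gamma(H)$, so the bound is tight.

Until the firm stops, its prices do not depend on $\delta$. The thresholds are nondecreasing in $\delta$, so a more patient firm stops weakly later, at a weakly higher price. Thresholds are also nondecreasing along the path and never exceed $1$. The firm's limiting profit therefore exceeds every profit it rejected. ∎

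**Proof of Theorem 2.** No strategy earns more than monopoly profit, which gives the upper bound. The lower bound is trivial if $m(\Omega')=0$. Otherwise $\Omega'$ lies within the state space of Assumption 1 with target $m(\Omega')$, and Theorem 1 applies.

For tightness, let $\Omega'$ contain all curves with monopoly profit exactly $1$. The curves built in Step 2 at the empty history belong to $\Omega'$, so $V(\Omega')=g(H)$. ∎

**Proof of Proposition 3.** Write $x=\ln(p/\underline p)\in[0,L]$. Let $u(x)$ be minus the logarithm of profit. The elasticity bounds say that the slopes of $u$ lie in $[-\alpha,\beta]$.

*Upper bounds.* Take the plan for $H^{\alpha\beta/(\alpha+\beta)}$. When the firm chooses its $j$th point $x_j$, for $j\le k$, define

$$T_j(x)=\ell_j-\alpha(x-x_j)^+-\beta(x_j-x)^+.$$

Reply according to $u=\max\{0,T_1,\dots,T_j\}$, and keep $u$ fixed after period $k$. Later functions $T_j$ have lower peaks, so they do not change earlier replies.

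The set where $T_j>0$ is an open interval of length $\ell_j(1/\alpha+1/\beta)$. These lengths sum to $L$, so the intervals do not cover $[0,L]$. The final curve therefore obeys the elasticity bounds and has monopoly profit exactly $1$. Period $j$ earns at most $e^{-\ell_j}$, which gives both upper bounds.

*Lower bound in part 1.* Start at $0$ and move from $x$ to $x+u(x)^+/\alpha$. If $x\le\theta$ and $u(\theta)\le0$, then $u(x)\le\alpha(\theta-x)$. So the firm never passes $\theta$, and $\sum_tu(x_t)^+\le\alpha L$. Moving down from $L$ in steps of $u^+/\beta$ gives the bound $\beta L$ in the same way. Now apply (2).

*Lower bound in part 2.* Start anywhere, and let $x_t$ minimize

$$\max_{s<t}\big[u(x_s)-\alpha(x-x_s)^+-\beta(x_s-x)^+\big].$$

This rule does not depend on the scale of profit, so we may assume $\min u=u(\theta)=0$. The displayed function lies below $u$, so its value at $x_t$ is at most $0$. Thus, for $s<t$,

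$$u(x_s)\le\alpha(x_t-x_s)^++\beta(x_s-x_t)^+.$$

The slope bounds then show that both $u(x_s)$ and $u(x_t)$ are at most $(\alpha+\beta)|x_t-x_s|$. Also $u(x_s)\le(\alpha+\beta)|x_s-\theta|$.

Sort $x_1,\dots,x_T$ together with $\theta$. Bound each $u(x_s)$ using the distance to its neighbor in the direction of $\theta$. These distances sum to at most $L$. So $\sum_tu(x_t)\le(\alpha+\beta)L$, and (2) applies. ∎

**Proof of Theorem 3.** Let $S=\sum_t(1-p_tq_t)^+$. The payoff is at least $1-(1-\delta)S$.

*Part 1.* A step from $p_t$ to $1/q_t$ adds $1-p_t/p_{t+1}\le\ln(p_{t+1}/p_t)$ to $S$. Let $\underline p\,e^{\tau}$ be a target price.

If $X\le\tau$, the firm never passes that price, so $S\le\tau-X$. If $X>\tau$, the steps before any restart add at most $L-X$. The period that triggers a restart adds at most $1$, and the steps after it add at most $\tau$. In both cases,

$$S\le\tau-X+(1+L)\,\mathbf 1\{X>\tau\}.$$

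Taking expectations gives

$$\mathbb E S\le\tau-\frac{L^2}{2(1+L)}+(L-\tau)=c.$$

*Part 2.* Let $\theta_i=\underline pH^{i/N}$ for $i=0,\dots,N$. Define cells $C_0=\{\underline p\}$ and $C_i=(\theta_{i-1},\theta_i]$.

Let $d^\circ$ equal $1/\theta_{i+1}$ on $C_i$ for $i<N$, and $0$ on $C_N$. Let $d^i$ equal $1/\theta_i$ on $C_i$ and $d^\circ$ elsewhere. Each $d^i$ is nonincreasing and has monopoly profit $1$.

Under $d^i$, a price in another cell $C_j$ loses at least $c_j$ relative to the target, where $c_j=1-H^{-1/N}$ for $j<N$ and $c_N=1$. Give $d^i$ probability $c_i/K$, where $K=\sum_jc_j$. Choose $T$ with $Tc_0\ge K$.

Fix a deterministic strategy. Order the cells by their first visit when the strategy faces $d^\circ$, placing unvisited cells last. Under $d^i$, the strategy follows that same path until it visits $C_i$.

Under $d^i$, its loss in the first $T$ periods is at least the sum of $c_j$ over the cells preceding $C_i$. If it visits $C_i$ within those periods, it has already visited all of these cells. If not, it loses at least $Tc_0\ge K$. Its expected loss in these periods is therefore at least

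$$\frac1K\sum_{i<j}c_ic_j=\frac{K^2-\sum_jc_j^2}{2K}.$$

As $N\to\infty$, $K\to1+L$ and $\sum_jc_j^2\to1$, so this expression tends to $c$.

Profit never exceeds $1$. So the expected payoff falls short of $1$ by at least $(1-\delta)\delta^T$ times this expression. Take $N$ large and then $\delta$ close to one. Averaging extends the bound to random strategies. ∎

**Proof of Theorem 4.** If $a\le a^*$, then $d_i(a)\ge1/a_i^*$. As in Proposition 1, actions on path are nondecreasing and bounded by $a^*$, and the cap on $z_i$ is redundant. The argument for Proposition 2 then gives part 2.

Fix a reachable history with profiles $a^1\le\dots\le a^t$ and outcomes $y^1\ge\dots\ge y^t$. Let $z$ be the vector of full-cost actions, $B=\{a:a\le a^t\}$, and $G_i=g(\overline a_i/z_i)$. At the empty history put $z=\underline a$ and $B=\emptyset$.

If all firms are satisfied, firm $i$ earns $a_i^ty_i^t\ge G_i$ forever. Otherwise Lemma 2 guarantees it $G_i$. We show that no deviation guarantees more.

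*A state that limits the deviation.* For $a\in B$, put $d(a)=y^s$, where $s$ is the first period with $a\le a^s$. For $a\notin B$, put

$$d_j(a)=1/z_j\quad(j\ne i),\qquad d_i(a)=f(a_i).$$

Here $f$ is built as in Step 2 of Theorem 1, with $z=z_i$. The tests are firm $i$'s actions in the periods whose profile lies outside $B$.

This system agrees with the history. It is nonincreasing because $y_j^t\ge1/z_j$ for every $j$. All targets are met at $(\theta,z_{-i})$, with $\theta$ from Lemma 3(c). So it is a consistent state. By Lemma 4, firm $i$ gets at most $\max\{b,G_i\}$, where $b$ is any bound on its profit at non-tests.

*Profit at non-tests.* Rivals never lower their actions, so at a non-test they play $a^t_{-i}$. Firm $i$ then earns at most $a_i^sy_i^s$ for some $s$ with $a^s_{-i}=a^t_{-i}$.

If $a^s\ne a^t$, some firm was unsatisfied in period $s$, yet no rival moved. An unsatisfied firm always moves on path, so that firm was $i$. Then $a_i^sy_i^s<G_i$, as in (3). We may therefore take $b=\max\{a_i^ty_i^t,\ G_i\}$.

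*Conclusion.* There are three cases.

- If all firms are satisfied, the bound is $a_i^ty_i^t$.
- If firm $i$ is unsatisfied, the bound is $G_i$.
- Otherwise the history is empty or some rival is unsatisfied. That rival raises its action and never lowers it. Every future period is then a test, so the bound is $G_i$.

In each case the bound equals the guarantee from conforming. This proves part 1.

For part 3, let each $d_i$ depend only on $a_i$, and run the replies of Step 2 for all firms at once. The targets are jointly attainable in the resulting state, and each firm $i$ receives at most $g(H_i)$. ∎
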